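# Cross-Validation Rates for Multivariate Conditional Distributions: A Short Proof

Claude

*Autonomous unpublished manuscript*

We give a short proof of the rates stated by Racine, Li, and Zhu (2004) for the cross-validated smoothing parameters of a kernel conditional density estimator with categorical and continuous data. One variance bound, obtained by deleting an observation, replaces their U-statistic expansions and accommodates the random denominator. The published statement needs repair. We prove it with the same exponents, in all dimensions, for a recomputed benchmark, an absolutely continuous kernel with a suitably decaying derivative, and a criterion trimmed at the boundary of any continuous regressors. We show that it can fail without each of these three repairs. The density is assumed bounded, with four square-integrable derivatives and a nondegenerate bias.

*Key Words:* Cross-validation; Conditional density; Mixed data; Stability.
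*JEL Classification Numbers:* C13, C14.

## 1. INTRODUCTION

This paper concerns how fast cross-validated smoothing parameters for a conditional density approach their non-stochastic optimal values. With $q$ continuous variables, Theorem 1 of Racine, Li, and Zhu (2004), henceforth RLZ, gives a relative error of order $n^{-\min\{2,q/2\}/(4+q)}$ for the bandwidth and a matching rate for the categorical parameter. Their argument replaces the estimated denominator by its limit, splits the criterion into three U-statistics, expands their means separately, and collects cancellations. We instead center the loss at the true density, so that the cancellations occur before anything is expanded. The variance of the whole criterion, and of its derivatives, then follows from the effect of deleting one observation. The fundamental theorem of calculus supplies uniformity in the smoothing parameters.

The theorem is not correct exactly as printed, so our hypotheses differ from those of RLZ. We add a regularity condition on the kernel, trim the boundary when there are continuous regressors, and correct the benchmark. We prove that none of these changes can simply be dropped. We also make explicit the boundedness, integrability, and nondegeneracy conditions under which the expansions make sense. The exponents, the four derivatives, and the search over a polynomial range of bandwidths are retained.

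The closest earlier work is Hall, Racine, and Li (2004), who study the weighted criterion for a univariate response without obtaining these rates. Rates for other estimators are due to Hall and Marron (1987), Härdle, Hall, and Marron (1988), Li and Racine (2003), and Racine and Li (2004). In regression, Barreiro-Ures, Cao, and Francisco-Fernández (2021) avoid the random denominator by analyzing a linearized criterion. Our tools are known ones. Lemma 2 combines the inequality of Efron and Stein (1981), applied to kernel estimates by Devroye (1991), with a stability bound of the kind found in Kale, Kumar, and Vassilvitskii (2011) and Bayle et al. (2020, Theorem 2). The last step is the usual peeling argument (van der Vaart and Wellner (1996, Section 3.2)).

Section 2 states the results and Section 3 gives counterexamples to the unrepaired statement. Appendices A and B contain the whole proof. Appendix C, on which that proof does not depend, verifies the counterexamples.

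## 2. ESTIMATION OF CONDITIONAL DISTRIBUTIONS

Suppose $Z=(X,Y)$ has $q\ge1$ continuous components $Z^c$, of which $p$ belong to $X$, and $k\ge 1$ binary components $Z^d$. Write $f$ for the density of $Z$, $m$ for that of $X$, and $g(y|x)=f(z)/m(x)$. Integrals include summation over discrete coordinates. The product kernel is

$$K_{z_1,z}=L(z_1^d,z^d,\lambda)\prod_{j=1}^q \frac1h\, w\Big(\frac{z^c_{1,j}-z^c_j}{h}\Big),\tag{1}$$

where $L$ has a factor $1-\lambda$ for each agreeing coordinate and $\lambda$ for each disagreeing one. It factors as $K_{x_1,x}K_{y_1,y}$. The estimators are

$$\hat m(x)=\frac1n\sum_iK_{X_i,x},\qquad \hat g(y|x)=\frac{1}{n\hat m(x)}\sum_iK_{Z_i,z},\tag{2}$$

with $0/0=0$. A subscript $-i$ means that the averages are taken over the $n-1$ observations other than $Z_i$. Given a weight $M$, let $(\hat h,\hat\lambda)$ be a minimizer over $H_n\times[0,\bar\lambda]$ of

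$$CV(h,\lambda)=\frac1n\sum_i M(X_i)\Big\{\int\hat g_{-i}(y|X_i)^2dy-2\hat g_{-i}(Y_i|X_i)\Big\}.\tag{3}$$

Put $f_\lambda(z)=\sum_{z_1^d}L(z_1^d,z^d,\lambda)f(z^c,z_1^d)$, define $m_\lambda$ likewise, and let $g_\lambda=f_\lambda/m_\lambda$. Our conditions are these.

**(A1)** (i) The $Z_i$ are i.i.d., and $f$ and $m$ are bounded. (ii) $M\ge0$ is bounded and vanishes outside a set $\mathcal S$ with $\inf_{\mathcal S}m>0$. (iii) For all $x^c$ within a fixed positive distance of the continuous parts of points of $\mathcal S$, and in every discrete cell, $f$ and $m$ have four continuous derivatives in their continuous arguments. The derivatives of $m$, and the $L^2(dy)$ norms of those of $f$, are bounded there.

**(A2)** (i) $w$ is a symmetric, locally absolutely continuous probability density. The function $\bar w(v)=w(v)+|vw'(v)|$ is bounded and $\int v^4\bar w(v)dv<\infty$. (ii) $0<\bar\lambda<1$ and $H_n\subset[n^{-a},n^{-\delta}]$, where $0<\delta<a$ and $ap<1$.

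**(A3)** $\int(g_\lambda-g)^2Mm\,dz>0$ for $0<\lambda\le\bar\lambda$.

RLZ take $M\equiv1$ and require $m$ to be smooth and bounded below on its support. If smoothness is meant on all of $\mathbb R^p$, then $\{m>0\}$ is open and closed in each cell, and integrability forces $p=0$. In that case (A1) allows $M\equiv1$ on the support. If smoothness is meant only on the support, Section 3 shows that the untrimmed theorem is false.

Condition (A2)(i) imposes on $|vw'(v)|$ the bounds that RLZ impose on $w$, and admits the Gaussian and Epanechnikov kernels. Condition (A2)(ii) covers every polynomial range on which $h\to0$ and $nh^q\to\infty$ polynomially fast. When $p=0$ it allows any polynomial lower limit.

Let $\kappa=\int w^2$ and $\mu=\int v^2w$, and let $\Delta$ be the Laplacian in the continuous arguments. Define

$$B_1=\frac{\mu(\Delta f-g\Delta m)}{2m},\qquad B_2=\frac{\partial g_\lambda}{\partial\lambda}\Big|_{\lambda=0}.$$

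Apart from a term free of $(h,\lambda)$, the leading part of $CV$ will be shown to be

$$CV_0=D_1h^4-D_2h^2\lambda+D_3\lambda^2+\frac{D_4}{nh^q}-\frac{D_5}{nh^p},\tag{4}$$

where

$$D_1=\int B_1^2Mm\,dz,\qquad D_2=-2\int B_1B_2Mm\,dz,\qquad D_3=\int B_2^2Mm\,dz,$$

$$D_4=\kappa^q\int M\,dx,\qquad D_5=\kappa^p\int g^2M\,dz.$$

Replacing $\hat m$ by $m$, as RLZ do, loses the denominator's share of $B_1$ and $B_2$ and also the term in $D_5$. A negative variance term of this kind already appears in Hyndman, Bashtannyk, and Grunwald (1996). The next condition is implicit in RLZ's formula for the optimal bandwidth.

**(A4)** $D_2^2<4D_1D_3$.

When $p=q$, (A4) implies $D_4>D_5$. Otherwise $g\in\{0,1\}$ almost everywhere on $\{M>0\}$, its derivatives vanish almost everywhere there, and $D_1=0$.

Set $\gamma=\max\{D_2,0\}/(2D_3)$ and $D=D_1-D_3\gamma^2>0$. Completing the square gives

$$CV_0=\phi(h)+D_3(\lambda-\gamma h^2)^2+\max\{-D_2,0\}h^2\lambda,\tag{5}$$

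where $\phi(h)=Dh^4+D_4(nh^q)^{-1}-D_5(nh^p)^{-1}$. The function

$$nh^{q+1}\phi'(h)=4Dnh^{q+4}+pD_5h^{q-p}-qD_4\tag{6}$$

increases strictly from a negative value. Hence $CV_0$ has a unique minimizer $(h_o,\lambda_o)$ over $h>0$, $\lambda\ge0$. Here $h_o$ is the zero of (6), it has exact order $n^{-1/(4+q)}$, and $\lambda_o=\gamma h_o^2$.

RLZ express their benchmark as pure powers of $n$. The corresponding values are

$$h_*=c_1n^{-1/(4+q)},\qquad \lambda_*=\gamma c_1^2n^{-2/(4+q)},\qquad c_1^{4+q}=\frac{q(D_4-D_5\mathbf 1_{p=q})}{4D}.\tag{7}$$

**THEOREM 1.** *Suppose that (A1) to (A4) hold and $h_o\in H_n$. Put $\alpha=\min\{2,q/2\}$ and $\beta=\min\{1/2,4/(4+q)\}$. Then*

$$(\hat h-h_o)/h_o=O_p(n^{-\alpha/(4+q)}),\qquad \hat\lambda-\lambda_o=O_p(n^{-\beta}).$$

*The same holds with $(h_*,\lambda_*)$ in place of $(h_o,\lambda_o)$ unless $q=p+1\ge3$. In that case it fails, because $(h_*-\hat h)/h_*^2\to pD_5/\{q(4+q)D_4\}>0$ in probability.*

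The theorem identifies the limits of $n^{1/(4+q)}\hat h$ and $n^{2/(4+q)}\hat\lambda$, so no constants other than those in (7) are possible. With one continuous response and at least two continuous regressors, no pure power benchmark attains the stated rate.

Asymptotic normality follows with little further work.

**THEOREM 2.** *Under the conditions of Theorem 1, for fixed $z=(x,y)$ with $x\in\mathcal S$, the estimator computed with $(\hat h,\hat\lambda)$ satisfies*

$$\sqrt{n\hat h^q}\,\{\hat g(y|x)-g(y|x)-\hat h^2B_1(z)-\hat\lambda B_2(z)\}\to N(0,\Omega(z))$$

*in distribution, where $\Omega=\kappa^qg(1-g\mathbf 1_{p=q})/m$.*

### The General Categorical Data Case

The proofs use only that $L$ is a matrix of polynomials in $\lambda$, equal to the identity at $\lambda=0$, and nonnegative with positive diagonal on $[0,\bar\lambda]$. Both theorems therefore hold for ordered or unordered variables with finitely many values and any such $L$. This includes the unordered kernel of Aitchison and Aitken (1976).

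## 3. COUNTEREXAMPLES

In both designs below, $M\equiv1$ on the support of $X$, $H_n=[n^{-1/2},n^{-1/10}]$, and $\bar\lambda=1/2$. In both, $g_\lambda-g=\lambda B_2$ and $B_1,B_2$ are linearly independent, so (A3) and (A4) hold.

The first design is smooth on its support but is not trimmed.

**DGP1.** $X$ is uniform on $[0,1]$, $Y$ is binary with $g(1|x)=e^x/3$, and $w$ is the Epanechnikov kernel on $[-1,1]$.

**PROPOSITION 1.** *Under DGP1, $P(A^{-1}\le n^{1/5}\hat h\le A,\ \hat\lambda\le An^{-2/5})\to0$ for every $A>1$.*

The second design satisfies (A1) and uses a discontinuous kernel, which RLZ permit.

**DGP2.** There is no conditioning variable, so $m\equiv1$. The components of $Y=(Y^c,Y^d)$ are independent, with $Y^c\sim N(0,1)$ and $Y^d\sim\mathrm{Bernoulli}(2/3)$. The kernel is $w=\frac12\mathbf 1_{[-1,1]}$.

**PROPOSITION 2.** *Under DGP2, for every $A>0$,*

$$\limsup_n P\big(|\log(\hat h/h_o)|\le An^{-1/10},\ |\hat\lambda-\lambda_o|\le An^{-1/2}\big)\le1/2.$$

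Thus the conclusion of Theorem 1 fails in each design. The cause is boundary bias in the first. In the second it is the roughness that underlies cube root asymptotics (Kim and Pollard (1990)).

## 4. CONCLUSION

Under (A1) to (A4), the rates of RLZ hold around the corrected benchmark, and they come from two errors. Near the optimum, the centered criterion has relative fluctuation $O(h^{q/2})$ and relative approximation error $O(h^2)$. Its derivatives obey the same bounds, so its minimizer has relative error $O_p(h^{q/2}+h^2)$.

## APPENDIX A

We write $\lesssim$, $\gtrsim$, and $\asymp$ for relations that hold up to constants, uniformly in large $n$, the smoothing parameters, $x\in\mathcal S$, and $y$. The norm $\|\cdot\|$ is that of $L^2(dy)$.

Use coordinates $\theta=(s,t)$ given by

$$h=h_oe^s,\qquad\lambda=h_o^2(e^t-1).$$

The benchmark becomes the fixed point $\theta_o=(0,t_o)$, where $t_o=\log(1+\gamma)$. The set $[n^{-a},n^{-\delta}]\times[0,\bar\lambda]$ becomes a rectangle $\Theta_n$ with sides of order $\log n$. Enlarging it slightly, we may assume $\delta<1/(4+q)<a$. Put

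$$\sigma=h^2+\lambda+h_o^2,\qquad \rho^2=\sigma^2+(nh^q)^{-1}\asymp h_o^4(e^{4s}+e^{2t}+e^{-qs}).\tag{A.1}$$

For a function $F$ of $\theta$, let

$$JF=(F,\partial_sF,\partial_tF,\partial_s\partial_tF)\in\mathbb R^4.$$

Leibniz's rule defines a commutative, associative product on $\mathbb R^4$ such that $J(FG)=JF\cdot JG$ and $|v\cdot v_1|\lesssim|v||v_1|$. Vectors with nonzero first coordinate are invertible, and inversion is smooth. Our functions are absolutely continuous in $s$ and smooth in $t$. Derivatives are computed from a fixed version of $w'$ and taken under integral signs, as Fubini's theorem and (B.1) below permit.

We need two facts from calculus. On an interval of length at least one, $\sup|F|\le\int|F|+\int|F'|$. Applying this in each coordinate of a rectangle $Q$ with sides at least one gives

$$\sup_Q|F|\lesssim\int_Q|JF|\,d\theta.\tag{A.2}$$

Also,

$$F(\theta)-F(\theta_o)=\int_0^s\partial_sF(\cdot,t_o)+\int_{t_o}^t\partial_tF(0,\cdot)+\int_0^s\!\!\int_{t_o}^t\partial_s\partial_tF.$$

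So, for random $F$ on a fixed rectangle $Q\ni\theta_o$ and any $d>0$,

$$E\sup_{\theta\in Q,\ |\theta-\theta_o|\le d}|F(\theta)-F(\theta_o)|\lesssim d\,\sup_QE|JF|.\tag{A.3}$$

Now center the criterion. Define

$$\xi_i(z)=K_{X_i,x}\{K_{Y_i,y}-g(y|x)\},\qquad u=\frac1{n-1}\sum_{i\ge2}\xi_i,\qquad b=E\xi_i,\qquad\bar m=EK_{X_i,x}.$$

The error $\hat g_{-1}-g$ equals $r=u/\hat m_{-1}$ when the denominator is positive. Subtract from (3) its value with every $\hat g_{-i}$ replaced by $g$. This leaves the minimizer unchanged and gives $T=n^{-1}\sum_i\ell_i$, where

$$\ell_1=M(X_1)\Big\{\int r(X_1,y)^2dy+2\int r(X_1,y)g(y|X_1)dy-2r(Z_1)\Big\}\tag{A.4}$$

and the other $\ell_i$ are defined symmetrically. The last two terms in braces cancel on averaging over $Y_1$. We therefore compare $T$ with

$$R=\int E(u^2)\,\bar m^{-2}Mm\,dz.$$

Lemmas 1 and 3 of Appendix B show that

$$R\asymp\rho^2,\qquad |J(R-CV_0)|\lesssim\sigma\rho^2,\tag{A.5}$$

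and that, for events $\mathcal E_n$ not depending on $\theta$ with $P(\mathcal E_n)\to1$,

$$E\,\mathbf 1_{\mathcal E_n}|J(T-R)|\lesssim\rho^2\{h^{q/2}+(nh^p)^{-1/2}\}.\tag{A.6}$$

### Proof of Theorem 1

*Localization.* The function $\rho^2$ is a positive combination of exponentials of fixed linear forms in $\theta$, so $|J\rho^{-2}|\lesssim\rho^{-2}$. By (A.2) and (A.6),

$$E\,\mathbf 1_{\mathcal E_n}\sup_{\Theta_n}\frac{|T-R|}{\rho^2}\lesssim(\log n)^2\{n^{-\delta q/2}+n^{-(1-ap)/2}\}\to0.$$

Hence, with probability tending to one, $T\asymp\rho^2$ throughout $\Theta_n$. Then $T(\hat\theta)\le T(\theta_o)$ gives $\rho^2(\hat\theta)\lesssim h_o^4$. By (A.1), $\hat\theta$ lies in a fixed rectangle $Q\ni\theta_o$.

*Rate.* Let $\varepsilon=h_o^\alpha$ and $F=\mathbf 1_{\mathcal E_n}(T-CV_0)/h_o^4$. On $Q$, each of $\sigma$, $\rho$, and $(nh^p)^{-1/2}$ is $O(h_o^2)$. Thus (A.5) and (A.6) give $\sup_QE|JF|\lesssim\varepsilon$.

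By (6), $\partial_s\phi$ has the sign of $s$, and its modulus on $Q$ is at least $4Dh^{-q}|h^{q+4}-h_o^{q+4}|\gtrsim h_o^4|s|$. So (5) yields

$$h_o^{-4}\{CV_0(\theta)-CV_0(\theta_o)\}\gtrsim s^2+(e^t-1-\gamma e^{2s})^2\gtrsim|\theta-\theta_o|^2\quad\text{on }Q.$$

On $\mathcal E_n\cap\{\hat\theta\in Q\}$, the inequality $T(\hat\theta)\le T(\theta_o)$ therefore implies $|\hat\theta-\theta_o|^2\lesssim|F(\hat\theta)-F(\theta_o)|$. By (A.3) and Markov's inequality,

$$P\big(\mathcal E_n,\ \hat\theta\in Q,\ 2^j\varepsilon<|\hat\theta-\theta_o|\le2^{j+1}\varepsilon\big)\lesssim\frac{2^j\varepsilon\cdot\varepsilon}{(2^j\varepsilon)^2}=2^{-j}.$$

Summing over $j\ge j_0$ shows that $\hat\theta-\theta_o=O_p(\varepsilon)$. That is, $\hat h/h_o-1=O_p(h_o^\alpha)$ and $\hat\lambda-\lambda_o=O_p(h_o^{2+\alpha})$. These are the stated rates, since $\beta=(2+\alpha)/(4+q)$.

*The pure power benchmark.* If $p=0$ or $p=q$, then $h_o=h_*$. Otherwise (6) gives

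$$(h_o/h_*)^{4+q}=1-\frac{pD_5}{qD_4}h_o^{q-p}.$$

We have $q-p\ge\alpha$ unless $q=p+1\ge3$, in which case $q-p=1<\alpha$. Since $\lambda_o=\gamma h_o^2$ and $\lambda_*=\gamma h_*^2$, both remaining assertions follow. ∎

### Proof of Theorem 2

At the fixed point $z$, let $F=(h^q/n)^{1/2}\sum_{i=1}^n(\xi_i-b)$. Then

$$\sqrt{nh^q}(\hat g-g)=(F+\sqrt{nh^q}\,b)/\hat m.$$

By (B.1), $E|JF|^2\lesssim1$, so (A.3) and Theorem 1 give $F(\hat\theta)=F(\theta_o)+o_p(1)$. By (B.1) and (B.2), $E|J(\hat m-m)|\lesssim h_o^2$ on $Q$, so (A.2) gives $\hat m=m+O_p(h_o^2)$ at $\hat\theta$. The expansion (B.2) of $b$ also holds pointwise at $z$, because $f$ is bounded and is $C^4$ near $z$. Since $\sqrt{nh^q}\asymp h_o^{-2}$ on $Q$, the statistic in the theorem equals $F(\theta_o)/m+o_p(1)$.

The summands of $F(\theta_o)$ are i.i.d., centered, and uniformly $O((nh_o^q)^{-1/2})$. A change of variables gives $h_o^q\operatorname{Var}\xi_i\to m^2\Omega$. Lindeberg's theorem finishes the proof. ∎

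## APPENDIX B

Define the envelopes

$$U_i(x)=\prod_{j=1}^p\frac1h\bar w\Big(\frac{X^c_{i,j}-x^c_j}h\Big),\qquad V_i(z)=g(y|x)+\prod_{j=1}^{q-p}\frac1h\bar w\Big(\frac{Y^c_{i,j}-y^c_j}h\Big).$$

Since $\partial_s=h\partial_h$ and $\partial_t=(\lambda+h_o^2)\partial_\lambda$, we have $|JK_{X_i,x}|\lesssim U_i$ and $|J\xi_i|\lesssim U_iV_i$. The function $\bar w$ is bounded and integrable, $f$ and $m$ are bounded, and $g$ is bounded for $x\in\mathcal S$. Therefore

$$U_i\lesssim h^{-p}\le n,\qquad V_i\lesssim h^{p-q},\qquad \int U_i\,dx+\int V_i\,dy+EU_i+E(U_iV_i)\lesssim1.\tag{B.1}$$

**LEMMA 1.** *We have $\bar m\gtrsim1$ and $\|Jb\|\lesssim\sigma$, and (A.5) holds.*

*Proof:* Write $F=\mathcal O(c)$ if $|JF|\lesssim c$, or if $\|JF\|\lesssim c$ when $F$ depends on $y$.

In each cell, the difference between $f(z^c+v,z^d)$ and its cubic Taylor polynomial in $v$ has $L^2(dy)$ norm $\lesssim|v|^4$. For small $v$ this follows from the integral form of the remainder and (A1)(iii). For other $v$ it follows from $\int f^2dy\le\sup f\cdot\sup m$. The same bound holds for $m$.

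Integrate these expansions against the kernel. The odd terms vanish, and the remainder is $\mathcal O(h^4)$ by (A2)(i). Thus

$$\bar m=m_\lambda+\tfrac12\mu h^2\Delta m_\lambda+\mathcal O(h^4),\qquad b=f_\lambda+\tfrac12\mu h^2\Delta f_\lambda-g\bar m+\mathcal O(h^4).$$

The diagonal of $L$ is bounded below, so $m_\lambda\gtrsim1$ and $\bar m\gtrsim1$. As $L$ is polynomial in $\lambda$, and both $\lambda$ and $h^2$ are $\mathcal O(\sigma)$,

$$\bar m=m+\mathcal O(\sigma),\qquad b=m(h^2B_1+\lambda B_2)+\mathcal O(\sigma^2).\tag{B.2}$$

Next, $\|K_{Y_i,\cdot}\|^2=(\kappa/h)^{q-p}\{1+\mathcal O(\sigma)\}$. Also $K_{X_i,x}^2=(\kappa/h)^pK^\circ$, where $K^\circ$ is built from $w^2/\kappa$ and the squared discrete weights. The kernel $w^2/\kappa$ satisfies (A2)(i), so the same argument gives $EK^\circ=m+\mathcal O(\sigma)$ and $E(K^\circ K_{Y_i,y})=f+\mathcal O(\sigma)$. Expanding the square,

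$$E\|\xi_i\|^2=m\{(\kappa/h)^q-(\kappa/h)^p\|g\|^2\}+\mathcal O(\sigma h^{-q}).\tag{B.3}$$

Insert (B.2) and (B.3) into

$$E(u^2)=\frac{n-2}{n-1}\,b^2+\frac{E\xi_i^2}{n-1}.\tag{B.4}$$

Since $n^{-1}\lesssim\sigma$, this gives $R=CV_0+\mathcal O(\sigma\rho^2)$, and in particular $R\lesssim\rho^2$.

For the lower bound, (A4) gives $CV_0\gtrsim h^4+\lambda^2+(nh^q)^{-1}\gtrsim\rho^2$. So $R\gtrsim\rho^2$ when $\lambda$ is below a small constant $\lambda_1$. For $\lambda\ge\lambda_1$, the first term of (B.4) contributes $\int(g_\lambda-g)^2Mm\,dz+o(1)\gtrsim1$, by (A3) and continuity. This suffices if $p=q$, because then $\rho\lesssim1$. If $p<q$, then $\|K_{Y_i,\cdot}-g\|^2\gtrsim h^{p-q}$ and $EK^2_{X_i,x}\gtrsim h^{-p}$, so the second term contributes $\gtrsim(nh^q)^{-1}$. ∎

Let $E_i$ denote integration over $Z_i$ alone.

**LEMMA 2.** *Let $\ell_1$ be a square-integrable function of i.i.d. variables $Z_1,\dots,Z_n$, symmetric in $Z_2,\dots,Z_n$. Obtain $\ell_i$ by exchanging $Z_1$ and $Z_i$. Let $\eta=\ell_1-\tilde\ell$, where $\tilde\ell$ is square integrable and does not involve $Z_2$. Then*

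$$\operatorname{Var}\Big(\frac1n\sum_i\ell_i\Big)\le2\Big\{\frac{E\ell_1^2}n+E\eta^2+nE(E_1\eta)^2\Big\}.$$

*Proof:* The operators $P_i=I-E_i$ are commuting orthogonal projections, and $P_2\ell_1=P_2\eta$. By Cauchy–Schwarz and symmetry,

$$E(P_1\ell_1\cdot P_2\ell_2)=E(P_1P_2\ell_1\cdot P_1P_2\ell_2)\le E(P_1P_2\ell_1)^2\le E\eta^2.$$

So the average of the $P_i\ell_i$ has variance at most $n^{-1}E\ell_1^2+E\eta^2$.

The average of the $E_i\ell_i$ has variance at most $\operatorname{Var}(E_1\ell_1)$. The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_jE(P_jF)^2$ for a square-integrable function $F$ of independent variables. It bounds $\operatorname{Var}(E_1\ell_1)$ by $nE(P_2E_1\eta)^2\le nE(E_1\eta)^2$. Finally, $\ell_i=P_i\ell_i+E_i\ell_i$. ∎

**LEMMA 3.** *There are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ such that, throughout $\Theta_n$,*

$$E\,\mathbf 1_{\mathcal E_n}|J(T-R)|\lesssim\rho n^{-1/2}+\rho^2(nh^p)^{-1/2}.$$

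This implies (A.6), since $n^{-1/2}\le\rho h^{q/2}$.

*Proof:* *The denominator.* Choose $c,C>0$ with $\bar m\ge2c$ and $|J\bar m|\le C$. By (B.1), the coordinates of $JK_{X_i,x}$ and their variances are $O(h^{-p})$. Bernstein's inequality therefore gives

$$P\big(|J\hat m_{-i}(x)-J\bar m(x)|>c\big)\lesssim\exp(-c'nh^p)\le\exp(-c'n^{1-ap}).\tag{B.5}$$

By independence we may take $x=X_i$ when $X_i\in\mathcal S$. Let $\mathcal E_n$ be the event that $\hat m_{-i}(X_i)\ge c/2$ for all such $i$ and all $\theta\in\Theta_n$. These functions of $\theta$ have Lipschitz constant $O(n)$. A union bound over $i$ and a grid of mesh $n^{-2}$ shows that $P(\mathcal E_n)\to1$.

For $v\in\mathbb R^4$, project $v$ onto the compact convex set of vectors with first coordinate at least $c$ and norm at most $C+c$. Let $\chi(v)$ be the inverse of this projection. The map $\chi$ is bounded and Lipschitz.

Now fix $\theta$ and suppress $J$, so that $u,b,\xi_i,K_{X_i,x},\hat m_{-1},\bar m,R$ denote vectors in $\mathbb R^4$. Redefine $r=u\chi(\hat m_{-1})$, define $\ell_i$ from it by (A.4), and put $T^\dagger=n^{-1}\sum_i\ell_i$. By (B.5), $JT=T^\dagger$ except with probability $O(n\exp(-c'n^{1-ap}))$. On $\mathcal E_n$ both are bounded by a fixed power of $n$. It therefore suffices to bound $E|T^\dagger-R|$.

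*The mean.* Deleting $Z_2$ gives

$$\tilde u=u-\frac{\xi_2}{n-1},\qquad\tilde r=\tilde u\,\chi\Big(\hat m_{-1}-\frac{K_{X_2,x}}{n-1}\Big).$$

By (B.1), $\|\xi_i\|^2\lesssim h^{-q}U_i$. Hence $E\|\xi_i\|^2\lesssim h^{-q}$ and $E\|\xi_i\|^4\lesssim nh^{-2q}$. For at most $n$ centered i.i.d. elements of a Hilbert space, direct expansion gives

$$E\Big\|\sum\zeta_i\Big\|^4\le nE\|\zeta_1\|^4+3n^2(E\|\zeta_1\|^2)^2.$$

Since $\|b\|\lesssim\rho$, it follows that

$$E\|u\|^4+E\|\tilde u\|^4\lesssim\rho^4.\tag{B.6}$$

Now $E_1\ell_1=\int r^2Mm\,dz$ and $R=E\int u^2\chi(\bar m)^2Mm\,dz$. By Cauchy–Schwarz,

$$|ET^\dagger-R|\lesssim\sup_xE\{\|u\|^2|\hat m_{-1}-\bar m|\}\lesssim\rho^2(nh^p)^{-1/2}.\tag{B.7}$$

*The variance.* Let $\tilde\ell$ be (A.4) with $\tilde r$ in place of $r$. Put $\eta=\ell_1-\tilde\ell$, $U=U_2$, $V=V_2$, and $\tau=\rho^2+\rho^4$. Since $\chi$ is bounded and Lipschitz,

$$|r-\tilde r|\lesssim n^{-1}U(V+|\tilde u|),\qquad|r+\tilde r|\lesssim|\tilde u|+n^{-1}UV.$$

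Multiply these bounds and use $U\lesssim n$ and $UV\lesssim n\rho^2$. This gives

$$\int|r^2-\tilde r^2|\,dy\lesssim\frac{UG}n,\qquad G=\int V|\tilde u|\,dy+\|\tilde u\|^2+\rho^2.$$

By Cauchy–Schwarz, $G^2\lesssim\int V|\tilde u|^2dy+\|\tilde u\|^4+\rho^4$. The pair $(U,V)$ is independent of $\tilde u$, so (B.1) and (B.6) yield

$$E(UG^2)\lesssim\tau,\qquad E\|r-\tilde r\|^2\lesssim n^{-2}(h^{-q}+n\rho^2)\lesssim\tau/n.$$

Using the boundedness of $g$ for the linear terms of (A.4), we obtain the three inputs to Lemma 2:

$$
\begin{aligned}
E|\ell_1|^2&\lesssim\sup_xE(\|u\|^4+\|u\|^2)\lesssim\tau,\\
E|\eta|^2&\lesssim\sup_x\{n^{-2}E(U^2G^2)+E\|r-\tilde r\|^2\}\lesssim\tau/n,\\
E|E_1\eta|^2&\lesssim n^{-2}E\Big\{\int UMm\,dx\int UG^2Mm\,dx\Big\}\lesssim\tau/n^2.
\end{aligned}
$$

Applied to each of the four coordinates, Lemma 2 gives $E|T^\dagger-ET^\dagger|\lesssim(\rho+\rho^2)n^{-1/2}$. Combine this with (B.7). ∎

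## APPENDIX C

### Proof of Proposition 1

Use the coordinates of Appendix A with $h_o=n^{-1/5}$ and $\mathcal S=[0,1]$. The proof of Lemma 3 used smoothness and the definition of $\rho$ only through the bounds $\bar m\gtrsim1$ and $\|Jb\|^2+(nh^q)^{-1}\lesssim\rho^2$. Here $\bar m\ge1/2$, and

$$b(x,1)=-b(x,0)=\int_0^1\frac1hw\Big(\frac{v-x}h\Big)\big[g(1|v)-g(1|x)+\lambda\{1-2g(1|v)\}\big]dv.$$

So Lemma 3 holds with $\rho^2=(h+\sigma)^2+(nh)^{-1}$, and $R\lesssim\rho^2$.

On a fixed rectangle $Q$, the lemma and (A.2) give $\sup_Q|T-R|=O_p(h_o^{7/2})$. For $\theta\in Q$ and $0\le x\le h/2$,

$$b(x,1)=\frac{he^x}3\int_{x/h}^1vw(v)dv+O(h_o^2)\gtrsim h_o.$$

Thus $R\gtrsim h_o^3=n^{-3/5}$ on $Q$. At $(h,\lambda)=(n^{-1/3},0)$, however, $T=O_p(\rho^2)=O_p(n^{-2/3})$. Hence $P(\hat\theta\in Q)\to0$. ∎

### Proof of Proposition 2

Put $\varepsilon=h_o^{1/2}$, recall that $n^{-1}\asymp h_o^5$, and regard $CV$ as a function of $(s,\lambda)$. Let $\mathcal N$ be the set where $|s|\le An^{-1/10}$ and $|\lambda-\lambda_o|\le An^{-1/2}$, with $\lambda\ge0$.

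There is no random denominator, and the undifferentiated expansions in Lemma 1 do not use $w'$. So, for bounded $\theta$,

$$E\,CV=CV_0-\int f^2+O(h_o^6).\tag{C.1}$$

Moreover, $W=CV-E\,CV$ is the centered U-statistic with kernel

$$\Phi_{s,\lambda}(y,y_1)=\frac{n-2}{n-1}\int K_{y,v}K_{y_1,v}\,dv-2K_{y,y_1}.$$

For bounded $s,s_1$ and $\lambda\in[0,1]$, let $\psi=\Phi_{s,\lambda}-\Phi_{s_1,\lambda}$ and $d=|s-s_1|$. Since $w*w$ is Lipschitz, $\psi$ is the sum of two pieces. One is $O(d/h_o)$ and supported where $|y^c-y_1^c|\lesssim h_o$. The other has modulus $\asymp L/h_o$ where $|y^c-y_1^c|$ lies between the two bandwidths, and vanishes elsewhere. Consequently

$$|\psi|\lesssim h_o^{-1},\qquad\int|\psi|\,dy_1\lesssim d,\qquad\Big|\int\psi f(y_1)\,dy_1\Big|\lesssim h_o^2d.\tag{C.2}$$

The last bound holds because smoothing $f$ by $w$ or $w*w$ gives a function with $s$-derivative $O(h^2)$. The variance formula for U-statistics now gives

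$$E\{W(s,\lambda)-W(s_1,\lambda)\}^2\lesssim\frac{h_o^4d^2}n+\frac d{n^2h_o}\lesssim h_o^8\varepsilon^2d.$$

*Inside $\mathcal N$.* We use the Rademacher–Menshov argument. Bisect the range of $s$ repeatedly down to mesh $n^{-2}$. At each of the $O(\log n)$ levels, the squared increments have total expectation $O(h_o^8\varepsilon^3)$. As a function of $s$, $h\,CV$ is bounded and is the sum of a monotone function and an $O(1)$-Lipschitz function, and $E\,CV$ is Lipschitz. Points between grid points therefore add only $O(n^{-2}/h_o)$. Thus

$$\sup_{|s|\le An^{-1/10}}|W(s,\lambda)-W(0,\lambda)|=O_p(h_o^4\varepsilon^{3/2}\log n).$$

Because $W$ is quadratic in $\lambda$, interpolation at $0,\frac12,1$ makes this uniform in $\lambda$. At these three nodes $W(0,\lambda)=O_p(n^{-1/2})$, so $W(0,\lambda)-W(0,\lambda_o)=O_p(n^{-1})$ uniformly on $\mathcal N$. Since $(0,\lambda_o)$ minimizes $CV_0$, (C.1) yields

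$$\inf_{\mathcal N}CV\ge CV(0,\lambda_o)-O_p(h_o^4\varepsilon^{3/2}\log n).\tag{C.3}$$

*A competing point.* Take $s=d=\varepsilon^{3/4}$, $s_1=0$, and $\lambda=\lambda_o$. By (C.1), the mean of $CV(d,\lambda_o)-CV(0,\lambda_o)$ is $O(h_o^4\varepsilon^{3/2})$. By (C.2), its linear Hoeffding projection is $O_p(h_o^4\varepsilon d)$. Its degenerate part has kernel $H=\psi+O(h_o^2d)$, and the description of $\psi$ above gives $EH^2\asymp d/h_o$.

Theorem 1 of Hall (1984) concerns symmetric, square-integrable kernels $H=H_n$ with $E\{H(Y_1,Y_2)|Y_1\}=0$. It states that $\sum_{i<j}H(Y_i,Y_j)$ is asymptotically normal with mean zero and variance $n^2EH^2/2$ if

$$\frac{E\Gamma(Y_1,Y_2)^2+n^{-1}EH^4}{(EH^2)^2}\to0,\qquad\text{where }\Gamma(y,y_1)=E\{H(Y,y)H(Y,y_1)\}.$$

By (C.2), $|\Gamma|\lesssim d/h_o$, $E|\Gamma|\lesssim d^2$, and $EH^4\lesssim d/h_o^3$. The ratio is therefore $O(dh_o+(ndh_o)^{-1})$, which tends to zero.

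Hence $CV(d,\lambda_o)-CV(0,\lambda_o)$ is asymptotically centered normal on the scale $n^{-1}(d/h_o)^{1/2}\asymp h_o^4\varepsilon^{11/8}$. This scale dominates the error in (C.3). So $P\{CV(d,\lambda_o)<\inf_{\mathcal N}CV\}\to1/2$, and on that event the minimizer lies outside $\mathcal N$. ∎
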